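# Transductive Conformal Inference from Partial and Noisy Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A black box algorithm ranks $n+m$ items, and we want prediction intervals for the true ranks of $m$ of them. Existing conformal methods are calibrated on the exact total order of the other $n$ items. We replace this order by an arbitrary graph of pairwise comparisons, possibly noisy, and control the false coverage proportion in finite samples. We characterize the graphs on which such intervals can approach those of an oracle. The vertex integrity must diverge if comparisons are exact, and the $h$-index must diverge if they are noisy.

We also find the minimax rates for the standard designs. With $d$ random exact comparisons per item, the unavoidable overcoverage has order $1/(d\log n)$, which vanishes even for $d=1$. With noise, it has order $1/d+1/\sqrt{d\log n}$ on balanced graphs. Finally, for distributions satisfying a completeness condition, disjoint rankings of five items suffice to match the oracle.

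## 1 Introduction

Ranking algorithms are usually evaluated on comparisons: games between players, votes between two products, or short lists sorted by an annotator. Their users want to know how far an item may be from its displayed position in the whole list.

Fermanian, Humbert and Blanchard (2025) answered this question without a statistical model. Given $n$ calibration items and $m$ test items, they construct sets $\widehat{\mathcal C}_i$ for the true ranks $R_i$ among all $n+m$ items, such that

$$
\mathbb P\Big(\frac1m\sum_{i\text{ test}}\mathbf 1\{R_i\notin\widehat{\mathcal C}_i\}\le\alpha\Big)\ge1-\beta. \tag{1}
$$

Their method needs the exact total order of the calibration items, and they leave partial rankings as an open problem.

The obstacle is that their calibration begins by locating each calibration item in the full list. This cannot be done with few comparisons. If items are compared along a path, an item can be moved anywhere in the range allowed by its two neighbours without changing any outcome. Its rank is then typically uncertain by a constant fraction of $n+m$.

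**Contributions.** We show that the calibration items need not be located. We measure a method satisfying (1) by its *gap*: it has gap at most $\varepsilon$ if its sets are no larger than the oracle sets of level $\alpha-\varepsilon$. We determine exactly which comparison graphs allow a vanishing gap (Theorem 3.4). We also prove the following minimax rates, in the ranges given in Theorems 3.3 and 3.5.

| Calibration data | Optimal gap |
|---|---|
| Exact comparisons of random pairs, $d$ per item | $1/(d\log n)$ |
| Exact rankings of disjoint groups of $k\ge\log n$ items | $1/\sqrt{k\log n}$ |
| Noisy comparisons, between $d$ and $2d$ per item | $1/d+1/\sqrt{d\log n}$ |

Theorem 3.6 goes beyond the worst case and treats rankings of five items.

## 2 Background

### 2.1 Conformal prediction for full ranking

Split conformal prediction thresholds a score at an empirical quantile of its calibration values. For ranks, these values are unobserved. Fermanian et al. (2025) bound them through an envelope for the calibration ranks, based on the universal distribution studied by Gazin et al. (2024). Liao et al. (2026a) replace the envelope by the negative hypergeometric law of each rank, and Liao et al. (2026b) treat top-$k$ selection. Lee and Ren (2026) infer the order of the test items from observed calibration outcomes. All these methods use a fully ordered calibration set.

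Cauchois et al. (2024) and Tian and Lu (2026) calibrate on partial labels or pairwise votes. Their sets are guaranteed to be compatible with a future partial observation, which does not imply coverage of the true ranks.

### 2.2 Related work in ranking and estimation

Confidence intervals for ranks are available under the Bradley–Terry–Luce (BTL) model on connected graphs (Gao et al., 2023). Our placement of items on a fixed graph is the average-case design of Pananjady et al. (2020). As in Shah and Wainwright (2018), noisy comparisons are tied to ranks only through win rates.

Several of our tools have earlier sources. Calibration through upper confidence bounds follows Bates et al. (2021). The last rate in the table also arises for mixtures of binomials (Tian et al., 2017; Vinayak et al., 2019), and arXiv:2612.48663 treats threshold functionals of such mixtures. Our noisy problem adds dependent comparisons and an unknown map from win rates to ranks.

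Random exact comparisons form a Barak–Erdős graph, whose descendant counts follow a birth chain (Simon et al., 1993). Hiding an oscillation by a random translation is close to an idea of Rivkin et al. (2025). Identification through completeness is familiar from measurement error models (Hu and Schennach, 2008).

## 3 Conformal prediction from comparisons

**Notation:** We write $N=n+m$ and $[N]=\{1,\dots,N\}$. We fix $\alpha,\beta\in(0,1/4]$ and $\kappa\ge20$. The constants $c,C>0$, and those in $\asymp$, depend only on these parameters and may change from line to line.

### 3.1 Setting

Item $i$ has features $X_i$ and true rank $R_i$. The ranks form a permutation of $[N]$, higher ranks are better, and $u_i=R_i/N$. Item $i$ beats item $j$ with probability $M_{ij}=1-M_{ji}$, and its *win rate* is $\tau_i=N^{-1}\sum_jM_{ij}$. We call $(X,R,M)$ the *population*.

**Assumption 3.1.** The $n$ calibration items are drawn uniformly without replacement and placed on the vertices of a graph $G$. Each edge yields one comparison, independently given the placement. We observe $G$, the outcomes, and the features of all $N$ items.

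Exchangeable data satisfy this assumption conditionally on the unlabelled population. If $G$ is random, it is independent of the placement and probabilities include its draw.

**Assumption 3.2.** The win rate $\tau_i$ is a nondecreasing function of $R_i$.

Comparisons are *exact* if $M_{ij}=\mathbf 1\{R_i>R_j\}$ for $i\neq j$. Assumption 3.2 also holds for BTL, Thurstone and strongly stochastically transitive models. For any other matrix, including intransitive ones, it simply defines the ranking by win rates.

The algorithm enters through a score $s(X_i,r)\ge0$, which may depend on the multiset of all features. We require

$$I_i(t)=\{r\in[N]:s(X_i,r)\le t\}$$

to be a nonempty interval for each $t\ge0$. Both scores of Fermanian et al. have this form, in particular the *residual score* $|r-\widehat R_i|$, where $\widehat R_i$ is the predicted rank.

Let $\mathrm{FCP}(t)$ be the proportion of test items with $R_i\notin I_i(t)$. The oracle threshold is $t^*(a)=\inf\{t\ge0:\mathrm{FCP}(t)\le a\}$, with $\inf\emptyset=\infty$.

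A *rule* computes a threshold $\hat t$ from the data. It is **valid** if the sets $I_i(\hat t)$ satisfy (1) for every $m$ and every population.

To compare valid rules, we call a population *regular* if the following two conditions hold.

- **(R1)** For all $t\geq 0$ and $x\ge N^{-1/2}$, at most $\kappa xN$ items have $R_i$ within $xN$ of an endpoint of $I_i(t)$.
- **(R2)** $\tau_j-\tau_i\ge(u_j-u_i)/\kappa$ whenever $R_j-R_i\ge\sqrt N$.

Condition (R1) plays the role of the usual absence of ties among scores. Condition (R2) says that comparisons carry information on ranks, and it is automatic when they are exact. Neither is used for validity.

A rule has **gap** at most $\varepsilon$ if

$$\mathbb P\big(\hat t\le t^*(\alpha-\varepsilon)\big)\ge1-\beta$$

for all $m\ge n$ and all regular populations. We write $\Delta(G)$ for the infimum of the gaps that valid rules can achieve for every score when comparisons are exact. We write $\Delta^*(G)\ge\Delta(G)$ for the same quantity when $M$ is unknown.

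### 3.2 Main results

Our first result concerns comparisons of random pairs.

**Theorem 3.3.** *Let $G$ contain each edge independently with probability $d/n$. If $\gamma>0$ and $1\le d\le n^{1/2-\gamma}$, then*

$$\Delta(G)\asymp\frac1{d\log n},$$

*with constants that also depend on $\gamma$. If $\sqrt n\le d\le n/2$, then $\Delta(G)\le C(\log n)^4/\sqrt n$.*

About $n/2$ random comparisons therefore suffice to approach the oracle, although the graph is then far from connected.

For general graphs we need two classical parameters. The *vertex integrity* $\iota(G)$ is the minimum, over vertex sets $S$, of $|S|$ plus the size of the largest component of $G-S$. The *$h$-index* $h(G)$ is the largest $h$ such that $h$ vertices have degree at least $h$.

**Theorem 3.4.** *For every graph with at least one edge,*

$$c\max\Big\{4^{-\iota},\frac1{h\log n},\frac1{\sqrt n}\Big\}\le\Delta(G)\le C\,\frac{\log\log2\iota}{\log2\iota},$$

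$$\frac c{h^2}\le\Delta^*(G)\le C\sqrt{\frac{\log2h}h}.$$

*Hence, along any sequence of graphs, $\Delta\to0$ if and only if $\iota\to\infty$, and $\Delta^*\to0$ if and only if $h\to\infty$.*

For the complete graph, the optimal gap is $n^{-1/2}$ up to a factor $\sqrt{\log n}$, with or without noise.

For connected graphs of bounded degree, such as paths and grids, deleting $s$ vertices leaves $O(s+1)$ components. Thus $\iota$ is at least of order $\sqrt n$, and $\Delta$ is of order $1/\log n$ up to a factor $\log\log n$. In contrast, $\Delta^*$ does not vanish on these graphs.

The theorem also shows that no graph of maximum degree $d$ improves on the rate $1/(d\log n)$.

**Theorem 3.5.** *If all degrees of $G$ lie in $[d,2d]$ for an integer $1\le d\le n^{1/5}$, then*

$$\Delta^*(G)\asymp\frac1d+\frac1{\sqrt{d\log n}}.$$

*If $G$ is a disjoint union of cliques of size $k$, with $\log n\le k\le n^{1/5}$, then $\Delta(G)\asymp1/\sqrt{k\log n}$.*

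The lower bounds on $\Delta^*$ hold even if the rule is told that the comparisons follow a given linear model with uniform skills.

By Theorem 3.4, groups of bounded size leave a positive gap in the worst case. The next result shows that this gap disappears for many distributions.

**Theorem 3.6.** *Suppose that comparisons are exact, that the algorithm outputs a permutation, and that the residual score is used. Let $G$ contain $\nu$ vertex-disjoint stars with four leaves, for instance $\nu$ ranked groups of five items. There is a valid rule with the following property.*

*Let the items be i.i.d., and let the predicted and true rankings sort the coordinates of pairs $(V_i,U_i)$ with a fixed absolutely continuous copula. Assume that $\mathbb E[f(U)\mid V]=0$ implies $f=0$ almost everywhere, for bounded $f$. Then, for every $\varepsilon>0$,*

$$\mathbb P\big(\mathrm{FCP}(\hat t)\ge\alpha-\varepsilon\big)\to1\qquad\text{as }\nu,m\to\infty.$$

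**Example 3.7.** Let the true value of an item be its predicted value plus independent noise. Suppose that the predicted value has a positive density on $\mathbb R$, and that the noise has a density whose Fourier transform never vanishes. The completeness condition then holds by Wiener's Tauberian theorem. This covers Gaussian, logistic and Laplace noise. The rule needs no knowledge of this model and remains valid if it fails.

## 4 Miscoverage without the calibration ranks

### 4.1 From a confidence bound to a rule

Let $L(t)$ be the proportion of all $N$ items with $R_i\notin I_i(t)$. It splits into an upper and a lower part. The upper part is

$$L^+(t)=\frac1N\sum_i\mathbf 1\{u_i>b_i\},\qquad b_i=\frac{\max I_i(t)}N.$$

Reversing the order exchanges the two parts and preserves all our assumptions, so we only discuss $L^+$.

For an integer $1\le D\le\sqrt n$, put $\delta_D=\beta/(2\lceil\log_2(D^2+1)\rceil)$. A statistic $\widehat L^+(t)$ is a *$D$-bound* if, on an event of probability at least $1-\delta_D/2$,

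- $\widehat L^+(t)\ge L^+(t)$, and
- $\widehat L^+(t)\le L^+(t)+C/D$ if the population is regular.

**Proposition 4.1.** *If a $D$-bound exists for every score and every $t$, then there is a valid rule with gap at most $C/D$.*

### 4.2 Reduction to Fourier coefficients

We replace each indicator by a majorant with low frequencies. Put $\phi_D(x)=(1+D|x|)^{-2}$.

**Lemma 4.2.** *For $b\le1$ there is $p_b(u)=\sum_{j=0}^Dc_j(b)\cos(\pi ju)$, with $|c_j(b)|\le C/(1+j)$, such that*

$$\mathbf 1\{u\ge b\}\le p_b(u)\le\mathbf 1\{u>b\}+C\phi_D(u-b),\qquad u\in[0,1].$$

Summing (R1) over dyadic distances shows that, for regular populations,

$$\frac1N\sum_i\phi_D(u_i-b_i)\le\frac CD. \tag{2}$$

It therefore suffices to estimate averages of cosines of the ranks. Under noise we can only reach cosines of the win rates, and these are also enough.

**Proposition 4.3.** *Suppose that, for each $0\le j\le D$ and each set $B$ of items determined by the features, the quantity*

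$$\mu_j(B)=\frac1N\sum_{i\in B}\cos(\pi j\tau_i)$$

*has an estimator with mean absolute error at most $C(D\log2D)^{-2}$ for every population. Then a $D$-bound exists.*

### 4.3 An exact identity for random comparisons

Consider the design of Theorem 3.3 with $1\le d\le n/2$, and put $q=1-d/n$. Label the calibration items by their unobserved relative ranks $r\in[n]$. Let $W_r$ be the number of items reachable from $r$ by a chain of wins, including $r$ itself. This count is observed for each item. Define

$$g_z(a)=\prod_{j=1}^{a-1}\frac{z-q^j}{1-q^j}.$$

**Proposition 4.4.** *For every $z\in\mathbb C$ and $r\in[n]$,*

$$\mathbb E\,g_z(W_r)=z^{r-1}.$$

*If $z=e^{\mathrm i\omega/n}$ with $\omega\ge0$, and $w_r$ are deterministic weights with $|w_r|\le1$, then*

$$\mathbb E\Big|\frac1n\sum_rw_r\big(g_z(W_r)-z^{r-1}\big)\Big|^2\le C\Big(\frac\omega d\Big)^2e^{\pi\omega/d}\,\frac{\log^3n}n.$$

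The error remains polynomially small up to frequencies of order $d\log n$. This is the source of the rate in Theorem 3.3.

## 5 Conclusion

Distribution-free prediction of ranks does not require a ranked calibration set. We have characterized the comparison graphs that suffice and found the optimal rates for the standard designs.

Our results are theoretical. The constants are not optimized, and the worst-case rates for bounded degrees are necessarily slow. For an arbitrary graph, Theorem 3.4 decides whether the gap vanishes but does not give its exact order. Finding this order, and treating comparisons chosen from the features or adaptively, remain open.

# Appendix

## A Proofs

We use Hoeffding's (1963) inequality throughout. A mean of $k$ variables in $[0,1]$, independent or sampled without replacement, exceeds its expectation by $x$ with probability at most $e^{-2kx^2}$.

The rule $\hat t=\infty$ is valid and has gap at most $1$. In upper bounds we may therefore assume that $D$ exceeds any given constant.

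### A.1 Proof of Proposition 4.1

**The rule.** Let $\widehat L$ be the sum of the bounds for the two parts of $L$. Put $\eta=\sqrt{\log(2/\beta)/(2m)}$ and $\alpha'=\alpha-\eta$. Define

$$t_j=\min\Big\{t\ge0:\frac1{N^2}\sum_i|I_i(t)|\ge\frac j{D^2}\Big\},\qquad0\le j\le D^2.$$

These thresholds are observable and deterministic given the population. Moreover $L(t_{D^2})=0$.

Run a bisection on the indices, starting from the endpoints $-1$ and $D^2$. A midpoint $j$ is accepted, and becomes the upper endpoint, if $\widehat L(t_j)\le\alpha'$. Otherwise it becomes the lower endpoint. Return $t_{\hat\jmath}$, where $\hat\jmath$ is the final upper endpoint.

**Validity.** Let $j_1$ be the first index with $L(t_j)\le\alpha'$, or $D^2$ if there is none. If $\hat\jmath<j_1$, then no index $j\ge j_1$ was rejected. The first accepted index below $j_1$ thus lies on the deterministic search path obtained by accepting exactly the indices $j\ge j_1$. At that index, $\widehat L<L$.

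This path has at most $\lceil\log_2(D^2+1)\rceil$ indices, so $\mathbb P(\hat\jmath<j_1)\le\beta/2$. Hoeffding's inequality gives $\mathbb P(\mathrm{FCP}(t_{j_1})>\alpha)\le\beta/2$, which proves (1).

**Gap.** Let $j_2$ be the first index with $L(t_j)\le\alpha'-C/D$, or $D^2$ if there is none. The symmetric argument gives $\mathbb P(\hat\jmath>j_2)\le\beta/2$. We may assume $t_{j_2}>0$.

From $t_{j_2-1}$ up to any $t<t_{j_2}$, the total length of the intervals grows by at most $N^2/D^2$. So at most $N/D$ intervals grow by more than $N/D$. By (R1), the left limit of $L$ satisfies

$$L(t_{j_2}-)\ge L(t_{j_2-1})-(1+\kappa)/D>\alpha'-C'/D.$$

With probability at least $1-\beta/2$, it follows that $\mathrm{FCP}(t_{j_2}-)>\alpha-2\eta-C'/D$. Then $t_{j_2}\le t^*(\alpha-2\eta-C'/D)$. Finally, $\eta\le C/D$ because $m\ge n\ge D^2$. ∎

### A.2 Restatement of Vaaler (1985, Theorem 18) and proof of Lemma 4.2

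**Theorem A.1.** *Let $\psi(x)=x-\lfloor x\rfloor-1/2$. There is a real trigonometric polynomial $\psi_D$, of period $1$ and degree $D$, such that for $x\notin\mathbb Z$,*

$$|\psi(x)-\psi_D(x)|\le\frac12\Big(\frac{\sin\pi(D+1)x}{(D+1)\sin\pi x}\Big)^2.$$

For $b<0$, take $p_b=1$. For $b\in[0,1]$, the indicator of the arc $(b/2,1-b/2)$ equals $1-b+\psi(x+b/2)-\psi(x-b/2)$ away from its endpoints.

Replace $\psi$ by $\psi_D$ and add the two error bounds. Then symmetrize under $x\mapsto-x$ and set $x=u/2$. This gives a cosine polynomial with the stated inequalities, the endpoint cases following by continuity in $(u,b)$.

The Fourier coefficients of the arc are $O(1/(1+j))$, and the $L^1$ error is $O(1/D)$. This gives the bound on $c_j(b)$. ∎

### A.3 Proof of Proposition 4.3

For a cosine polynomial $p$ with coefficients bounded as in Lemma 4.2, let $\mu(B,p)=N^{-1}\sum_{i\in B}p(\tau_i)$. Its plug-in estimate $\hat\mu(B,p)$ has error at most

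$$e(B)=C\sum_{j=0}^D\frac{|\hat\mu_j(B)-\mu_j(B)|}{1+j},$$

uniformly in $p$. Put $B_\ell=\{i:\lfloor Db_i\rfloor=\ell\}$ for $0\le\ell\le D$. The sum $e([N])+\sum_\ell e(B_\ell)$ has mean at most $C/(D\log2D)$. By Markov's inequality, it is at most $C_1/D$ with probability at least $1-\delta_D/2$. We work on this event.

**Validity.** Let $F(x)$ be the proportion of items with $\tau_i\le x$. Then

$$\widehat F(x):=\hat\mu\big([N],p_{1-x}(1-\cdot)\big)+C_1/D\ge F(x).$$

Let $x_\ell$ be the largest $x\in\{0,1/D,\dots,1\}$ with $\widehat F(x)\le\ell/D$, or $0$ if there is none.

If $i\in B_\ell$ and $u_i>b_i$, Assumption 3.2 gives $F(\tau_i)\ge u_i>\ell/D$. Hence $\tau_i\ge x_\ell$. Consequently,

$$\widehat L^+:=\sum_\ell\hat\mu(B_\ell,p_{x_\ell})+C_1/D\ge L^+.$$

**Accuracy.** By (R2), an interval of length $y$ contains at most $N(\kappa y+2/D)$ win rates. Therefore

$$|F(x)-F(x')|\le\kappa|x-x'|+\frac2D,\qquad|F(\tau_i)-u_i|\le\frac2D,\qquad F(0)\le\frac2D.$$

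Dyadic summation also gives $\widehat F\le F+C/D$. The maximality of $x_\ell$ then yields $|F(x_\ell)-\ell/D|\le C/D$. For $i\in B_\ell$ we obtain

$$u_i-b_i=F(\tau_i)-F(x_\ell)+O(1/D).$$

Thus $|u_i-b_i|\le\kappa|\tau_i-x_\ell|+C/D$, and $\tau_i>x_\ell$ implies $u_i\ge b_i-C/D$. These two facts give

$$p_{x_\ell}(\tau_i)\le\mathbf 1\{u_i>b_i\}+C\phi_D(u_i-b_i).$$

We conclude with (2). ∎

### A.4 Proof of Proposition 4.4

Write $\rho=d/n=1-q$. For $s\le r$, let $A_r(s)$ be the set of vertices in $[s,r]$ reachable from $r$ by a chain of wins. We let $s$ decrease, revealing at each step the edges from $s-1$ to higher vertices.

**The identity.** If $|A_r(s)|=a$, the indicator $\xi$ that $s-1$ joins this set has conditional mean $1-q^a$. Moreover,

$$g_z(a+\xi)=g_z(a)\Big(1+\xi\,\frac{z-1}{1-q^a}\Big). \tag{3}$$

So $z^{s-1}g_z(|A_r(s)|)$ is a martingale as $s$ decreases from $r$ to $1$. It starts at $z^{r-1}$ and ends at $g_z(W_r)$.

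**A uniform bound.** Let $z=e^{\mathrm i\theta}$ with $\theta=\omega/n$. We have $|z-q^j|^2=(1-q^j)^2+q^j|z-1|^2$ and $1-q^j\ge j\rho\,q^{j/2}$. Hence

$$|g_z(a)|^2\le\prod_{j\ge1}\Big(1+\frac{\theta^2}{j^2\rho^2}\Big)=\frac{\sinh(\pi\omega/d)}{\pi\omega/d}\le e^{\pi\omega/d}.$$

**Covariances.** For $r\ge r'\ge s$, let $a,a',k$ be the sizes of $A_r(s)$, of $A_{r'}(s)$ and of their intersection. Let $\xi,\xi'$ be the next two indicators. Conditionally on the past,

$$K_{rr'}(s):=\frac{\operatorname{Cov}(\xi,\xi')}{\mathbb E\xi\,\mathbb E\xi'}=\frac{q^{a+a'-k}(1-q^k)}{(1-q^a)(1-q^{a'})}.$$

Since $k\le\min(a,a')$, this gives

$$0\le K_{rr'}(s)\le\frac1\rho\min\Big\{\frac k{aa'},\,q^a\Big\}. \tag{4}$$

Extend $K$ symmetrically in $r,r'$. By (3) and the orthogonality of martingale increments,

$$\mathbb E\Big|\sum_rw_r\big(g_z(W_r)-z^{r-1}\big)\Big|^2\le\theta^2e^{\pi\omega/d}\sum_s\sum_{r,r'\ge s}\mathbb EK_{rr'}(s). \tag{5}$$

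Put $T=12(\log n)/\rho$. We split the sum according to the distance $r-s$.

**Terms with $r-s>T$.** Concavity of $x\mapsto1-q^x$ gives

$$\frac{1-q^{j-1/2}}{1-q^j}\ge\frac{j-1/2}j\ge\frac j{j+1}.$$

Thus $g_{\sqrt q}(a)\ge q^{(a-1)/2}/a\ge q^a/n$. The martingale with parameter $\sqrt q$ then gives $\mathbb Eq^a\le nq^{(r-s)/2}\le n^{-5}$. By (4), these terms contribute at most $1$ to the sum in (5).

**Terms with $r-s\le T$.** Let $r>r'$ and $\Psi=k/(aa')$. At $s=r'$, we have $\Psi=\xi/(a_0+1)$, where $a_0=|A_r(r'+1)|$ and $\xi$ indicates that $r'$ joined this set. So initially $\mathbb E\Psi\le\rho$.

One step sends $(a,a',k)$ to $(a+\xi,a'+\xi',k+\xi\xi')$. Expanding gives

$$aa'(\Psi_{\rm new}-\Psi)=-\frac{k\xi}{a+1}-\frac{k\xi'}{a'+1}+\frac{(k+aa')\xi\xi'}{(a+1)(a'+1)}\le-\frac{k\xi}{2a}-\frac{k\xi'}{2a'}+\xi\xi'.$$

Conditionally on the past, $\mathbb E\xi\ge\rho a-\rho^2a^2/2$, and similarly for $\xi'$. Also $\mathbb E\xi\xi'\le\rho k+\rho^2aa'$. The terms of order $\rho$ cancel, and the right side has conditional mean at most

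$$\rho^2k(a+a')/4+\rho^2aa'\le2\rho^2aa'.$$

Hence $\mathbb E\Psi\le\rho+2\rho^2T$, and (4) gives $\mathbb EK_{rr'}(s)\le1+2\rho T$. For $r=r'$ we use $K_{rr}\le1/\rho$.

The sum in (5) is therefore at most

$$1+n\Big[\frac{T+1}\rho+(T+1)^2(1+2\rho T)\Big]\le\frac{Cn\log^3n}{\rho^2}.$$

Dividing (5) by $n^2$ finishes the proof. ∎

### A.5 Proof of the upper bounds in Theorems 3.3–3.5

In each case we construct a $D$-bound and apply Proposition 4.1.

**Random comparisons.** For a calibration item $i$ of relative rank $r$, put $y_i=(r-1)/n$. By Hoeffding's inequality, $\max_i|y_i-u_i|\le1/D$ outside an event of probability $Cne^{-cn/D^2}$. When this bound holds,

$$\mathbf 1\{u_i>b_i\}\le p_{b_i-1/D}(y_i)\le\mathbf 1\{u_i>b_i\}+C\phi_D(u_i-b_i).$$

The calibration means of the two outer expressions are within $1/D$ of their population means, outside an event of probability $Ce^{-cn/D^2}$.

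We estimate the calibration mean of the middle expression by replacing $\cos(\pi jy_i)$ with $\operatorname{Re}g_z(W_r)$, where $z=e^{\mathrm i\pi j/n}$. Given the placement, the coefficients $c_j(b_i-1/D)$ are deterministic. By Proposition 4.4, the mean absolute error is at most

$$C\log(2D)\,\frac Dd\,e^{\pi^2D/(2d)}\sqrt{\frac{\log^3n}n}.$$

Take $D=\lfloor\gamma\pi^{-2}d\log n\rfloor$ in the first range of Theorem 3.3, and $D=\lfloor\sqrt n/\log^4n\rfloor$ in the second. In both cases the error is $o(1/(D\log D))$, and the exceptional probabilities above are $o(\delta_D)$. By Markov's inequality and (2), adding $2/D$ to the estimate gives a $D$-bound.

**Averaging over disjoint subgraphs.** The next two cases share the following argument. Suppose $G$ contains $\nu$ vertex-disjoint rooted subgraphs, each with at most $K+1$ vertices. Suppose that each provides a statistic $Z$ with $|Z|\le H$ such that, when its vertices are filled *with* replacement,

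$$\big|\mathbb E[Z\mid\text{the root is item }i]-e^{\mathrm i\omega\tau_i}\big|\le\zeta.$$

For $\omega=\pi j$, estimate $\mu_j(B)$ by the average of $\mathbf 1\{\text{root}\in B\}\operatorname{Re}Z$.

On any two subgraphs, sampling with and without replacement differ by $O(K^2/N)$ in total variation. Centre each term at its mean under sampling with replacement and expand the square of the average. The mean absolute error is then at most

$$CH\big(\nu^{-1/2}+KN^{-1/2}\big)+\zeta. \tag{6}$$

**Exact comparisons and vertex integrity.** Take $D=\lfloor c\log\iota/\log\log\iota\rfloor$ and $K=30D$. Choose a maximal family of $\nu$ disjoint trees in $G$ with $K+1$ vertices each. Deleting them leaves components of size at most $K$, so $\iota\le\nu(K+1)+K$.

In each tree, choose nested rooted subtrees $T_0\subset\dots\subset T_K$, where $T_j$ has $j$ non-root vertices. Let $E_j$ be the event that every parent beats its children in $T_j$. Let $a_j\ge1$ count the orderings of the non-root vertices compatible with $E_j$.

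When sampling with replacement, give each draw of item $i$ an independent uniform value in $(u_i-1/N,u_i)$, and compare these values. They are i.i.d. uniform on $[0,1]$. Given the value $v$ of the root, $E_j$ has probability $a_jv^j/j!$. Thus

$$Z=\sum_{j=0}^K(\mathrm i\omega)^j\,\mathbf 1_{E_j}/a_j$$

has the Taylor polynomial of $e^{\mathrm i\omega v}$ as its conditional mean.

Here $\tau_i=u_i-1/(2N)$. For $\omega\le\pi D$ and $c$ small, we may take $\zeta=e^{-K}+\pi D/N$ and $H=(1+\pi D)^K\le\iota^{1/4}$. Since $N\ge\iota$, the error (6) is $O(D^{-3})$, and Proposition 4.3 applies.

**Noisy comparisons on balanced graphs.** Choose vertices greedily at mutual distance at least three. This gives $\nu\ge n/(4d^2+1)$ disjoint stars with $d$ leaves. Let $O_1,\dots,O_d$ indicate the wins of a centre, and put $\lambda=d/10$. We use a truncated Poisson estimator (see Beskos et al., 2006):

$$Z=\sum_{k=0}^de^{-\lambda}\frac{\lambda^k}{k!}\prod_{j=1}^k\Big(1+\frac{\mathrm i\omega O_j}\lambda\Big).$$

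Each factor has modulus at most $1+\omega^2/(2\lambda^2)$, so $|Z|\le e^{\omega^2/(2\lambda)}$. Under sampling with replacement, the product has conditional mean $(1+\mathrm i\omega\tau_i/\lambda)^k$. Summing these means over all $k\ge0$ would give $e^{\mathrm i\omega\tau_i}$. For $\omega\le\lambda$, truncation costs at most

$$\sum_{k>d}e^{-\lambda}\frac{(2\lambda)^k}{k!}\le2^{-d}e^{3\lambda}\le e^{-d/3}.$$

Take $D=\lfloor c\min\{d,\sqrt{d\log n}\}\rfloor$ with $c$ small, so that $\pi D\le\lambda$ and $H\le n^{1/20}$. The error (6) is at most $Cdn^{-9/20}+e^{-d/3}$. For $d\le n^{1/5}$ this is $O((D\log2D)^{-2})$, and Proposition 4.3 applies.

The upper bound for cliques follows by taking $d=k-1$.

**Noisy comparisons and the $h$-index.** Choose $h$ vertices of degree at least $h$. For each, let $\hat\tau_v$ be its proportion of wins in $h$ of its comparisons, and let $r_v$ be its true relative rank among the chosen vertices.

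Put $D=\lfloor\sqrt{h/\log2h}\rfloor$ and $\eta=C/D$. By Hoeffding's inequality, with probability at least $1-\delta_D/4$, all chosen vertices satisfy $|\hat\tau_v-\tau_v|\le\eta$ and $|r_v/h-u_v|\le\eta$. On this event,

$$\bar u_v:=\eta+h^{-1}\#\{v'\text{ chosen}:\hat\tau_{v'}\le\hat\tau_v+2\eta\}\ge u_v.$$

Every counted $v'$ has $\tau_{v'}\le\tau_v+4\eta$. Under (R2), this gives $\bar u_v\le u_v+C'\eta$.

Now apply Hoeffding's inequality to the means of $\mathbf 1\{u_v>b_v\}$ and $\mathbf 1\{u_v>b_v-C'\eta\}$, and use (R1). It follows that $\eta+h^{-1}\#\{v:\bar u_v>b_v\}$ is a $D$-bound. ∎

### A.6 Proof of the lower bounds in Theorems 3.3–3.5

We use i.i.d. items $(X_i,U_i)$, ranked by the uniform variables $U_i$. Comparisons are either exact or follow $M_{ij}=(1+U_i-U_j)/2$.

**Lemma A.2.** *Let $P_+,P_-$ be two such laws with the same marginal for $X$. Suppose that, for some $b\in[1/2,1]$,*

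$$P_+(X=1,U>b)-P_-(X=1,U>b)=\eta>0.$$

*If the two laws of the calibration data are within $1/3$ in total variation, then every valid rule has gap at least $\alpha\eta/2$ for some residual score.*

*Proof.* Add an independent Bernoulli$(\alpha)$ feature $Z$. Let the predicted rank be $\max\{1,\lceil Na\rceil\}$, where

$$a=\begin{cases}b-1/2&\text{if }Z=1,\ X=1,\\ 1/2&\text{if }Z=1,\ X\ne1,\\ a_0&\text{if }Z=0,\end{cases}$$

with $a_0\in[0,1/2]$. As $m\to\infty$,

$$\mathrm{FCP}(N/2)\to\alpha P_\pm(X=1,U>b)+(1-\alpha)(1/2-a_0).$$

The first term is at most $\alpha/2$, and $\alpha\le1/4$. We can therefore choose $a_0$ so that the two limits equal $\alpha\pm\alpha\eta/2$.

At each threshold the intervals have at most six distinct endpoints, so (R1) holds. Condition (R2) is automatic for exact comparisons. In the linear model, $\tau_j-\tau_i=(U_j-U_i)/2$. There (R2) holds with probability tending to one, by a Chernoff bound for sums of at least $\sqrt N$ uniform spacings and a union bound.

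Validity gives $\mathbb P_+(\hat t\le N/2)\le\beta+o(1)$. A gap below $\alpha\eta/2$ would give $\mathbb P_-(\hat t\le N/2)\ge1-\beta-o(1)$. But the test features are independent of the calibration data and have the same law in both cases. So these probabilities differ by at most $1/3$, which contradicts $\beta\le1/4$. ∎

The same proof covers any method whose sets lie inside the oracle intervals, whether or not it returns a threshold.

**Exact comparisons.** We reduce the problem to site percolation.

**Lemma A.3.** *Keep each vertex of $G$ independently with probability $p\le1/2$. Suppose that, with probability at least $3/4$, the kept vertices induce at most $\nu$ components, each of size at most $k$. Then*

$$\Delta(G)\ge cp\max\big\{2^{-k},(k\log2\nu)^{-1/2}\big\}.$$

*Proof.* Call an item active if $U>1-p$. Inactive items have $X=0$. For active items, put $V=(U-1+p)/p$ and

$$P_\pm(X=x\mid V)=\frac{1\pm x\,a(V)}2,\qquad x\in\{-1,1\},$$

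where $|a|\le1$ and $\int_0^1a=0$. For $b=1-p+pv$, Lemma A.2 has $\eta=p|\int_v^1a|$, after exchanging the signs if necessary.

Given $G$ and the active set, comparisons involving an inactive item do not depend on the variables $V$. Distinct active components are independent. It therefore suffices that the labels and the ranking of at most $k$ active items have laws within $1/(12\nu)$ under the two signs. The total distance is then at most $1/4+1/12=1/3$. We give two choices of $a$.

*First choice.* Let $a$ be constant on each of $2^k+1$ equal cells, with $\|a\|_\infty=1$. These functions form a sphere of dimension $2^k$. The law of the label sequence of $k$ sorted items is a continuous map from this sphere to $\mathbb R^{2^k}$. By the Borsuk–Ulam theorem, some $a$ and $-a$ have the same image (compare Glebov et al., 2014).

The laws then also agree for fewer items, and the case of one item gives $\int a=0$. At one endpoint $v$ of a cell where $|a|=1$, we have $|\int_v^1a|\ge2^{-k-2}$.

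*Second choice.* Let $Y$ be the standard Gaussian quantile of $V$, with density $f$. Take $a(V)=\sin\omega Y$, where $\omega=C\sqrt{k\log2\nu}$. Integration by parts and the Riemann–Lebesgue lemma give, for $C$ large,

$$\int_{1/2}^1a=\int_0^\infty\sin(\omega y)f(y)\,dy\ge\frac{f(0)}{2\omega}.$$

For $j\le k$ items, the mean $\bar Y$ is independent of the residuals $Y_i-\bar Y$, and these residuals determine the ranking. The labels depend on $\bar Y$ only through $\Theta=\omega\bar Y\bmod2\pi$. Changing the sign amounts to adding $\pi$ to $\Theta$.

Relative to the uniform law, $\Theta$ has density $1+2\sum_{\ell\ge1}e^{-\ell^2\omega^2/(2j)}\cos\ell\theta$. So the total variation distance is at most $2\sum_{\ell\ge1}e^{-\ell\omega^2/(2k)}\le1/(12\nu)$. ∎

We apply Lemma A.3 five times.

1. *Random graph.* Take $p=1/(e^2d)$ and $k=\lceil\log4n\rceil$. The expected number of kept trees with $k$ vertices is $\binom nkk^{k-2}p^k(d/n)^{k-1}\le ne^{-k}\le1/4$. With $\nu=n$, this gives $c/(d\log n)$.
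2. *The $h$-index.* Take $p=1/(30h)$ and $k=\lceil\log5n\rceil$. At most $h$ vertices have degree above $h$, and one of them is kept with probability at most $1/30$. The others span at most $n(eh)^k$ connected sets of size $k$, and one of these is kept with probability at most $1/5$. This gives $c/(h\log n)$.
3. *Vertex integrity.* Take $p=1/(4\iota)$ and $k=\iota$. With probability at least $3/4$, no vertex of an optimal set $S$ is kept. This gives $c\,4^{-\iota}$.
4. *Cliques of size $k$.* Take $p=1/2$ and $\nu=n$. This gives $c/\sqrt{k\log n}$.
5. *Complete graph.* Take $p=1/2$, $k=n$ and $\nu=1$. This gives $c/\sqrt n$, and the bound passes to every subgraph.

**Noisy comparisons.** We use the linear model. Write $U=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. For an even integer $\omega\ge2$ and $A\in(0,1]$, set

$$P_\pm(X=x\mid U)=\frac{1\pm xA\sin\omega\theta}2,\qquad x\in\{-1,1\}.$$

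The marginals of $X$ agree. With $b=1/2$,

$$\eta=\frac A2\Big|\int_{\pi/2}^\pi\sin\omega\theta\,\sin\theta\,d\theta\Big|=\frac{A\omega}{2(\omega^2-1)}\ge\frac A{2\omega}.$$

We change the sign at one vertex at a time. Consider a vertex of degree $k$, and condition on all other items. The probability $\Lambda_o(u)$ of its outcome vector $o$ is a product of $k$ affine functions of its value $u$. The cost in total variation is at most

$$\frac A4\sum_o\Big|\int_{-\pi}^\pi e^{\mathrm i\omega\theta}\sin\theta\;\Lambda_o\big(\sin^2(\theta/2)\big)\,d\theta\Big|. \tag{7}$$

This is at most $A$. It vanishes if $\omega\ge k+2$, because $\sin\theta\,\Lambda_o$ is a trigonometric polynomial of degree at most $k+1$.

For a third bound, shift the contour to $\theta+\mathrm iy$. There $|u|+|1-u|=\cosh y$ and $|\sin(\theta+\mathrm iy)|\le\cosh y$. Each win probability has the form $uf_1+(1-u)f_0$ with $f_0,f_1\in[0,1]$, so $\sum_o|\Lambda_o|\le(\cosh y)^k$. Using $\cosh y\le e^{y^2/2}$ and $y=\omega/(k+1)$, we bound (7) by $2e^{-\omega^2/(2k+2)}$.

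For Theorem 3.4, take $\omega\in\{h+2,h+3\}$ and $A=1/(3h)$. Only the vertices of degree above $h$ contribute, for a total of at most $1/3$. Lemma A.2 gives $c/h^2$.

For Theorem 3.5, take $A=1$. The choice $\omega=2d+2$ gives $c/d$. An even $\omega$ of order $\sqrt{d\log n}$, with a large enough constant, gives $c/\sqrt{d\log n}$. ∎

### A.7 Proof of Theorem 3.6

For a copula $\Gamma$, $j\in\{2,3,4\}$ and $v\in[0,1]^j$, define

$$Q_\Gamma(v)=\int_0^1\prod_{a=1}^j\Gamma(v_a,u)\,du.$$

This is the probability that one item beats $j$ independent others and that their predicted quantiles are at most $v_1,\dots,v_j$. Let $\|\cdot\|_1$ denote the sum of the three $L^1$ norms.

**Identification.** Let $\Gamma$ satisfy the completeness condition, and let $\Gamma'$ be *any* copula with $Q_{\Gamma'}=Q_\Gamma$. We show that $\Gamma'=\Gamma$.

The functions $\Gamma(v,\cdot)$ span a dense subspace $\mathcal H$ of $L^2[0,1]$. Indeed, if $g$ is orthogonal to all of them, then $f(u)=\int_u^1g$ is bounded and satisfies $\mathbb E[f(U)\mathbf 1\{V\le v\}]=0$ for all $v$. So $f=0$, and hence $g=0$.

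By the equalities for $j=2$, the map $\Gamma(v,\cdot)\mapsto\Gamma'(v,\cdot)$ extends to a linear isometry $T$ of $L^2[0,1]$. Since $\Gamma(1,u)=\Gamma'(1,u)=u$, we have $Tu=u$.

For $f,g\in\mathcal H$, expanding the squares and using the equalities for $j=2,3,4$ gives

$$\|u\,Tf-Tg\|_2=\|uf-g\|_2.$$

Letting $g\to uf$ shows that $T(uf)=u\,Tf$. This extends by continuity to all $f\in L^2$. So $T$ fixes $u,u^2,\dots$, whose span is dense. Thus $T$ is the identity and $\Gamma'=\Gamma$.

**The rule.** Let $\Gamma_N$ be the copula that spreads mass $1/N$ uniformly on each square of side $1/N$ with upper right corner $(\widehat R_i/N,R_i/N)$. Let $\widehat Q(v)$ be the proportion of stars whose centre beats the first $j$ leaves, these leaves having predicted ranks at most $Nv_1,\dots,Nv_j$.

The argument for (6) gives $\mathbb E\|\widehat Q-Q_{\Gamma_N}\|_1\le C_0\nu^{-1/2}$, with an absolute constant $C_0$. So the set of copulas

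$$\mathcal K=\big\{\Gamma':\|\widehat Q-Q_{\Gamma'}\|_1\le2C_0\beta^{-1}\nu^{-1/4}\big\}$$

contains $\Gamma_N$ with probability at least $1-\beta/2$. With $\alpha'$ as in Section A.1 and $\sup\emptyset=0$, set

$$\hat t=1+N\sup_{\Gamma'\in\mathcal K}\ \inf\big\{x\ge0:\mathbb P_{\Gamma'}(|U-V|>x)\le\alpha'\big\}.$$

An item with $|R_i-\widehat R_i|>1+Nx$ has its whole square in $\{|u-v|>x\}$. On the event $\Gamma_N\in\mathcal K$, the threshold $\hat t$ is therefore at least a deterministic $t$ with $L(t)\le\alpha'$, or it is infinite. Hoeffding's inequality gives validity for every population.

**Convergence.** Under the i.i.d. assumption, $\Gamma_N\to\Gamma$ uniformly in probability. Hence $\sup_{\Gamma'\in\mathcal K}\|Q_{\Gamma'}-Q_\Gamma\|_1\to0$ in probability.

Copulas form a compact set in the uniform norm, and $\Gamma'\mapsto Q_{\Gamma'}$ is continuous. Identification then gives $\sup_{\Gamma'\in\mathcal K}\|\Gamma'-\Gamma\|_\infty\to0$ in probability.

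Let $0<\varepsilon<\alpha$. Since $|U-V|$ has no atoms, we can choose $x$ with $\mathbb P_\Gamma(|U-V|>x)=\alpha-\varepsilon/2$. By weak convergence, $\hat t\le1+Nx$ with probability tending to one. Finally, $\mathrm{FCP}(1+Nx)\to\alpha-\varepsilon/2$ in probability, and $\mathrm{FCP}$ is nonincreasing in the threshold. ∎
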